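\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\title{On a short proof of the bounds for individual level and principal stratum direct effects without cross world assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct effects on an individual are never observed, yet Zaidi and VanderWeele (2019) showed that a randomized trial can reveal their presence and bound their frequency. This paper gives a shorter proof of that result in its full quantitative form. The proof applies inclusion--exclusion twice and compares the two equations. It needs no enumeration of response types, no trimming of outcome distributions, and no optimization over the size of the principal stratum. When the empirical condition for a direct effect holds, one distribution attains all the bounds. We also find the sharp unstandardized bound when the condition fails. The mediator and outcome may have any distribution.
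\end{abstract}

\noindent\textbf{Keywords} --- direct effects, inclusion--exclusion, mediation, principal stratum, sharp bounds.

\section{Introduction}

\subsection{Direct Effects in Randomized Trials}

Natural direct effects \citep{RG,Pearl} and principal stratum direct effects \citep{FR} describe how a treatment acts on an outcome other than through a mediator. Randomization of treatment identifies neither in general. Nevertheless, \citet{ZV} proved that an observable inequality forces some individuals to have both kinds of effect. Their result has three parts: detection (their Theorem 1 and Corollary 2), an exact counterfactual identity (Proposition 3), and lower bounds on the unstandardized and standardized principal stratum direct effects (Corollary 4). Its most general form, their Proposition 11, allows tuple valued outcomes and mediators and asserts sharpness.

The first contribution of this paper is a single argument of a few lines for all three parts. Detection taken alone already has a one-step proof, since two events whose probabilities sum to more than one must meet, and we claim no improvement on that step. The simplification concerns the full result, whose original proof is by far the longest in that paper.

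The second contribution is to settle sharpness. The equality case of our argument supplies one distribution attaining every bound whenever the observable inequality holds. Otherwise the unstandardized bound is valid but not always sharp, and we give its sharp replacement. Binary variables are treated first, and the general case follows by taking indicators.

\section{Bounds on individual level direct effects}

\subsection{Notation and assumptions}

Let $X$ be a binary treatment with $0<P(X=1)<1$, let $M$ be a binary mediator, and let $Y$ be a binary outcome. Individuals $\omega$ form a probability space $\Omega$, which may be a finite population. Write $Y_x$ and $M_x$ for the counterfactuals under treatment $x$, and $Y_{x,m}$ for the outcome when the mediator is also set to $m$. The pure and total direct effects are $Y_{1,M_x}-Y_{0,M_x}$ for $x=0$ and $x=1$ respectively. The pure and total indirect effects are likewise $Y_{x,M_1}-Y_{x,M_0}$.

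Treatment is \emph{randomized} if $(Y_x,M_x)$ is independent of $X$ for each $x$. Consistency, $(Y,M)=(Y_X,M_X)$, is assumed throughout. We use these assumptions only through their consequence that the law of $(Y_x,M_x)$ equals the observed law $\mu_x$ of $(Y,M)$ given $X=x$. Corollary 2 also uses composition: $Y_{x,m}(\omega)=Y_x(\omega)$ whenever $M_x(\omega)=m$.

Fix $y,m\in\{0,1\}$. The two observable contrasts of interest are
\begin{align*}
L&=P(Y=y,M=m\mid X=1)+P(Y=1-y,M=m\mid X=0)-1,\\
D&=P(M=m\mid X=1)-P(M=1-m\mid X=0).
\end{align*}
Define the events
\begin{gather*}
A=\{Y_1=y,\ M_1=m\},\qquad B=\{Y_0=1-y,\ M_0=m\},\\
S=\{M_1=m,\ M_0=m\},\qquad N=\{M_1=1-m,\ M_0=1-m\},\\
H=\{Y_1=1-y,\ Y_0=y\}\cap S.
\end{gather*}
Thus $S$ is the principal stratum. Within it, treatment moves the outcome to $y$ on $A\cap B$ and away from $y$ on $H$. The unstandardized principal stratum direct effect is
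\[
\Delta=P(A\cap B)-P(H).
\]
When $P(S)>0$, the standardized effect is
\[
\theta=\frac{\Delta}{P(S)}=P(Y_1=y,Y_0=1-y\mid S)-P(Y_1=1-y,Y_0=y\mid S).
\]

\subsection{Detection and magnitude of direct effects under randomization}

\begin{theorem}[Zaidi and VanderWeele]
Let treatment be randomized.
\begin{enumerate}
\item[(a)] $L=P(A\cap B)-P(A^c\cap B^c)$. In particular, if $L>0$, then the individuals with $Y_1=y$, $Y_0=1-y$, $M_1=m$ and $M_0=m$ form a non-empty subpopulation, of probability at least $L$.
\item[(b)] $\Delta\ge L$.
\item[(c)] If $L>0$, then $P(S)>0$, $D>0$ and $\theta\ge L/D$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Zaidi and VanderWeele]
For each individual in the subpopulation of Theorem 1(a), the total, pure direct, total direct and principal stratum direct effects equal $2y-1$, and both indirect effects vanish.
\end{corollary}

The event $A^c$ allows three values of $(Y_1,M_1)$, and $B^c$ allows three values of $(Y_0,M_0)$. Their nine combinations are the nine subtracted terms in Proposition 3 of \citet{ZV}, so part (a) is that proposition together with their Theorem 1. Parts (b) and (c) are their Corollary 4.

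The inequality $P(A\cap B)\ge L$ and the construction attaining it are classical \citep{Frechet}. The condition $L\le0$ is an instrumental inequality \citep{BP,Pearl}, whose failure \citet{Cai} connected to controlled direct effects. \citet{KR} give sharp bounds on the fraction of a principal stratum affected by treatment, allowing a multivalued mediator and restrictions on its response types.

The closest earlier proof is that of \citet{ZV}. They expand $L$ over the response types, write $\theta$ as $L/D$ times a correction factor, and estimate that factor. Their calculation isolates $P(N)$ and contains the identity $D=P(S)-P(N)$, and we retain both ingredients. Their theorem on pleiotropy also uses the form of inclusion--exclusion that we use. In our proof, the expansion is replaced by the fact that $H$ and $N$ are disjoint subsets of $A^c\cap B^c$, and the analysis of the correction factor is replaced by $\theta\le1$.

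A second route to part (c) goes through the bounds of \citet{ZR} for truncation by death. \citet{Imai} proved these sharp by treating each arm as contaminated data in the sense of \citet{HM}; see also \citet{GM} for binary outcomes and \citet{KR} for extensions. One fixes the unknown $P(S)$, represents each arm as a mixture of strata, bounds the two stratum means by trimming, and minimizes over the feasible values of $P(S)$. With
\[
b=P(Y=1-y,M=m\mid X=1),\qquad d=P(Y=y,M=m\mid X=0),
\]
the result for $D>0$ is $\theta\ge\max\{0,1-b/D\}-\min\{1,d/D\}$. Since $D=L+b+d$, this equals $L/D$ when $L>0$. Part (c) and its sharpness are therefore implicit in that literature. For binary outcomes the trimming route is also elementary, so our saving over it is smaller than over the original proof. The saving is that the mixture, trimming and minimization steps all disappear, and that one calculation yields (a), (b), (c) and a common equality case.

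\section{Generalizations and Extensions}

\subsection{Sharp Bounds with Multivariate Outcomes and Mediators}

Now let $Y$ and $M$ take values in $\mathbf R^{n_y}$ and $\mathbf R^{n_m}$, with arbitrary distributions, and fix Borel sets $y_a$ and $m_a$. In all the definitions above, and for observed and counterfactual variables alike, read $Y=y$ as $Y\in y_a$ and $Y=1-y$ as $Y\notin y_a$. Read $M=m$ and $M=1-m$ similarly. For instance,
\begin{align*}
L&=P(Y\in y_a,M\in m_a\mid X=1)+P(Y\notin y_a,M\in m_a\mid X=0)-1,\\
D&=P(M\in m_a\mid X=1)-P(M\notin m_a\mid X=0).
\end{align*}
Stochastic counterfactuals are covered by including their randomness in $\Omega$.

Call a joint law of $(Y_1,M_1)$ and $(Y_0,M_0)$ \emph{compatible} if its marginals are $\mu_1$ and $\mu_0$. With an independent $X$ and $(Y,M)=(Y_X,M_X)$, any such law satisfies the assumptions and reproduces the observed distribution. A bound is \emph{sharp} if some compatible law attains it.

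\begin{proposition}
Let treatment be randomized. Then Theorem 1 holds in this setting. If $L\ge0$, there is a compatible law under which
\[
P(A\cap B)=\Delta=L\qquad\text{and}\qquad P(S)=D.
\]
Hence for $L>0$ the three lower bounds of Theorem 1 are sharp and are attained simultaneously.
\end{proposition}

This is Proposition 11 of \citet{ZV}, subject to two necessary corrections. The first is a misprint in their displayed identity. The subtracted term
\[
P(Y_1\in y_a,Y_0\notin y_a,M_1\in m_a,M_0\notin m_a)
\]
should have $Y_1\notin y_a$ and $Y_0\in y_a$, in agreement with their binary statement. Indeed, a population consisting only of the printed type has $L=0$, whereas the printed formula gives $-1$. The second is that they call the bound $\Delta\ge L$ sharp with no condition on $L$. The next result determines exactly when this is so.

\subsection{The Sharp Bound When the Empirical Condition Fails}

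\begin{proposition}
Let treatment be randomized. The minimum of $\Delta$ over compatible laws is $\max\{L,-b,-d\}$. Thus $\Delta\ge L$ is sharp if and only if $L\ge-\min\{b,d\}$.
\end{proposition}

\begin{example}
Treat the infant mortality frequencies in Table 1 of \citet{ZV} as the population probabilities of a randomized study, and take $y=m=1$. Then $L=27/3726+154/6067-1\approx-0.967$, while $b=210/3726$ and $d=43/6067$. The sharp lower bound on $\Delta$ is $-43/6067\approx-0.007$.
\end{example}

\section{Conclusion}

The contrasts $L$ and $D$ are two instances of one inclusion--exclusion identity. Comparing them detects individual level direct effects and bounds both principal stratum direct effects, using only randomization and consistency. The comparison loses nothing when every individual belongs to $A$ or $B$, and the data permit this whenever $L\ge0$.

\section{Appendix}

\subsection{Proofs of Results}

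\begin{proof}[Proof of Theorem 1]
Any two events satisfy $P(E)+P(F)-1=P(E\cap F)-P(E^c\cap F^c)$. Apply this to $A$ and $B$, and then to $\{M_1=m\}$ and $\{M_0=m\}$. By randomization and consistency,
\begin{equation}\label{eq:two}
L=P(A\cap B)-P(A^c\cap B^c),\qquad D=P(S)-P(N).
\end{equation}
The first equation is (a). Since $H$ and $N$ are disjoint subsets of $A^c\cap B^c$, it gives $L\le\Delta-P(N)$, and hence (b). If $L>0$, then $0<\Delta\le P(S)$, so $0<\theta\le1$ and
\[
L\le\theta P(S)-P(N)\le\theta\{P(S)-P(N)\}=\theta D.
\]
This forces $D>0$ and proves (c).
\end{proof}

\begin{proof}[Proof of Corollary 2]
On $A\cap B$ we have $M_1=M_0=m$, so composition gives $Y_{x,M_{x'}}=Y_{x,m}=Y_x$ for all $x,x'$. Each direct effect is therefore $Y_1-Y_0=2y-1$, and each indirect effect is zero.
\end{proof}

\begin{proof}[Proof of Proposition 3]
For the first assertion, apply Theorem 1 with $y=m=1$ to the indicators of $Y\in y_a$ and $M\in m_a$.

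For the second, regard $A$ and $B$ as sets of outcome--mediator pairs, and put $\alpha=\mu_1(A)$ and $\beta=\mu_0(B)$, so that $L=\alpha+\beta-1$. Let $U$ be uniform on $[0,1)$. Draw $(Y_1,M_1)$ from $\mu_1$ conditioned on $A$ if $U<\alpha$, and on $A^c$ otherwise. Draw $(Y_0,M_0)$ from $\mu_0$ conditioned on $B$ if $U\ge1-\beta$, and on $B^c$ otherwise. Each conditioning set is chosen with its own probability, so null sets are never used and the law is compatible.

If $L\ge0$, the intervals $[0,\alpha)$ and $[1-\beta,1)$ cover $[0,1)$. Then $A^c\cap B^c$ has probability zero, as do its subsets $H$ and $N$. By \eqref{eq:two}, $L=P(A\cap B)=\Delta$ and $D=P(S)$.
\end{proof}

\begin{proof}[Proof of Proposition 4]
The events $A'=\{Y_1\notin y_a,M_1\in m_a\}$ and $B'=\{Y_0\in y_a,M_0\in m_a\}$ have probabilities $b$ and $d$, and $H=A'\cap B'$. Thus $\Delta\ge-P(H)\ge-\min\{b,d\}$. Together with $\Delta\ge L$, this proves the lower bound, which Proposition 3 attains if $L\ge0$.

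If $L<0$, let $z=\min\{-L,b,d\}$. Refine the preceding construction as follows. Condition $\mu_1$ on $A$ for $U\in[0,\alpha)$, on $A'$ for $U\in[\alpha,\alpha+b)$, and on $(A\cup A')^c$ otherwise. Choose an interval $J$ of length $d$ with
\[
[\alpha,\alpha+z)\subseteq J\subseteq[0,1-\beta),
\]
which is possible because $\alpha+z\le1-\beta$ and $z\le d\le1-\beta$. Condition $\mu_0$ on $B$ for $U\in[1-\beta,1)$, on $B'$ for $U\in J$, and on $(B\cup B')^c$ otherwise. This law is compatible for the same reason as before. It has $P(A\cap B)=0$ and $P(H)\ge z$, so $\Delta\le-z=\max\{L,-b,-d\}$, and the bound is attained.
\end{proof}

\end{document}
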